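# ADAPTIVE ESTIMATION OF THE MODE OF AN ARBITRARY UNIMODAL DENSITY: MULTIPLICATIVE CENSORING WITH UNKNOWN ORIGIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the observations $Y_i=\theta+X_iU_i$, where the $U_i$ are uniform on $[0,1]$ and both the origin $\theta$ and the law of the nonzero real variables $X_i$ are unknown. Equivalently, the $Y_i$ have an arbitrary unimodal density with mode $\theta$. For each possible concentration function, we determine the minimax accuracy for $\theta$ over the unimodal densities sharing that function, up to universal factors on the error and on the sample size. One estimator attains all these accuracies at once, with no smoothness assumption and no logarithmic loss. When $X_i$ has a bounded density which is positive and Hölder continuous at $0$, the rate is $\log n/n$. In that case we find the exact asymptotic minimax quadratic risk and attain it without knowing the density. We also show that the known-origin pointwise rates for a locally Hölder density and its survival function are then preserved away from $0$.

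**Keywords.** Adaptive estimation. Concentration function. Logarithmic singularity. Mode. Multiplicative censoring. Unimodal density.

**AMS subject classifications.** 62G05 - 62C20 - 62N01

## 1. Introduction

We observe

$$Y_i=\theta+X_iU_i,\qquad i=1,\dots,n, \tag{1}$$

where the $X_i$ are *i.i.d.* real variables with $\mathbb P(X_i=0)=0$, and the $U_i$ are *i.i.d.* uniform on $[0,1]$ and independent of the $X_i$. The aim is to estimate $\theta$ when nothing else is known about the law of $X$.

For $\theta=0$ and positive $X_i$, this is the multiplicative censoring model of Vardi (1989). Brunel, Comte and Genon-Catalot (2016) allow both signs, still with $\theta=0$, and estimate the density $f$ and the survival function $\bar F$ of $X$. They work with the density $g_0$ of $XU$ and the relations, valid for almost every $y$,

$$g_0(y)=\mathbb E\big[|X|^{-1}\mathbf 1_{X/y>1}\big],\qquad \mathbb P(XU>y)+y\,g_0(y)=\bar F(y). \tag{2}$$

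Their estimators need the origin, and their risk bounds single it out as an exceptional point. Once both signs are allowed, the origin is no longer an endpoint of the support. By the theorem of Khinchine (1938), the densities $g=g_0(\cdot-\theta)$ arising in (1) are exactly those which are nondecreasing on $(-\infty,\theta)$ and nonincreasing on $(\theta,+\infty)$. Finding the origin is therefore the general problem of estimating the mode of a unimodal density.

The classical estimators of Chernoff (1964) and Venter (1967) use a window which must be tuned to the shape of the peak. For a quadratic peak, Has'minskii (1979) proved the lower bound $n^{-1/5}$. The unimodal maximum likelihood estimator does not exist, and substitutes were proposed by Wegman (1970), Bickel and Fan (1996) and Birgé (1997). Adaptation over scales of smoothness or of power-type peaks is obtained, with logarithmic factors, by Klemelä (2005) and Arias-Castro *et al.* (2022), who do not assume unimodality, and by Shoung and Zhang (2001) in unimodal regression. Balabdaoui *et al.* (2009) avoid such factors at smooth peaks by assuming log-concavity. Guarantees relative to each individual instance are known for the minimizer of a convex function (Cai *et al.* (2024)) and for location parameters under other shape conditions (Compton and Valiant (2025), Wang and Gao (2026)). When the shape is known, jumps, cusps and poles are treated by Ibragimov and Has'minskii (1981); see also Dachian (2006).

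Our first result covers every unimodal density. The benchmark is an oracle who is told the concentration function $Q$ of $Y$, that is, who knows $g$ up to rearrangement. We give an explicit radius $r_n(Q)$ and prove two statements, with universal constants $c,C$.

- The oracle cannot guarantee a median error smaller than $c\,r_{Cn}(Q)$.
- One estimator, which uses no information on $g$, has error at most $8\,r_{n/(Cz)}(Q)$ with probability at least $1-e^{-z}$, for all $g$, $n$ and $z\ge1$.

To our knowledge, neither such a characterization nor adaptation without logarithmic loss was available under unimodality alone.

Our second result concerns a density $f$ which is regular and positive at $0$. By (2), $g$ then has a logarithmic peak, the borderline case between cusps and poles. If $f$ is bounded, and positive and Hölder continuous at $0$, the minimax quadratic risk for $\theta\in[-1,1]$ is equivalent to

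$$\frac{16\,\zeta(3)\,f(0)^2}{\big(\pi^2f(0)^2+b^2\big)^2}\Big(\frac{\log n}{n}\Big)^2,\qquad b=\int_0^\infty\frac{f(x)-f(-x)}{x}\,dx .$$

The lower bound holds when $f$ is known, and the estimator attaining it does not use $f$.

Section 2 treats arbitrary unimodal densities. Section 3 deals with the logarithmic peak and with the estimation of $f$ and $\bar F$. Section 4 contains the proofs, and Section 5 recalls the classical results they use.

## 2. Estimation of the origin for an arbitrary law

### 2.1. Definition of the estimator

Let $n\ge2$. We write $N(B)$ for the number of observations in $B$, and $|B|$ for the length of $B$. A *cell* is an interval $[i2^l,(i+1)2^l]$ with $i,l\in\mathbb Z$. The two *windows* of a cell $M$ are the closed intervals of length $8|M|$ adjacent to $M$ on its left and on its right.

For a window $W$ of $M$ and an integer $q\ge0$, let $\mathcal H_q(W)$ be the set of functions $\psi=1+\sum_{i=1}^kc_i\mathbf 1_{B_i}$, where $k\geq1$, $c_i\ge0$, and $B_1\subset\dots\subset B_k\subset W$ are closed intervals, such that

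$$|B_1|\ge2^{-q}|W|,\qquad \omega(\psi):=\frac1{|M|}\int(\psi-1)<1 .$$

The *score* of $W$ is

$$S(M,W)=\sup_{q\ge0}\ \sup_{\psi\in\mathcal H_q(W)}\Big\{\sum_{i=1}^n\log\psi(Y_i)+N(M)\log(1-\omega(\psi))-24q\Big\}. \tag{3}$$

It measures the evidence that $W$ contains a peak rising above the level of $g$ on $M$. The supremum may be restricted to rational coefficients and endpoints, so it is measurable. We say that $M$ *points* to the side whose window has the larger score, and to the left in case of a tie.

The estimator is computed by the following search.

1. Put $R=\max Y_i-\min Y_i$. Take eight consecutive cells whose length is the smallest power of two not less than $R$, the first of which contains $\min Y_i-R$.
2. If the third cell from the left points left, delete the last cell. Otherwise delete the first cell. Repeat until four cells remain.
3. Halve each of the four cells and return to Step 2.

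The unions of the remaining cells decrease to a single point, which we call $\hat\theta$.

The contrast in (3) has the dual form of an empirical likelihood (Owen (2001)). A lower bound on the width of the modal interval was used by Wegman (1970). Penalties depending on scale come from multiscale testing (Dümbgen and Spokoiny (2001), Dümbgen and Walther (2008)). Coarse-to-fine searches appear in Robertson and Cryer (1974), Arias-Castro *et al.* (2022) and Cai *et al.* (2024). Here, each decision pools the evidence from all finer scales, and the penalty depends only on the ratio of two scales.

### 2.2. Risk bound

Let $g^*$ be the nonincreasing rearrangement of $g$ on $(0,\infty)$. As $g$ is unimodal, its concentration function is

$$Q(s)=\sup_x\mathbb P(x\le Y\le x+s)=\int_0^sg^*(x)\,dx .$$

For such a function $Q$, let $\mathcal G(Q)$ be the set of pairs $(\theta,g)$ where $g$ is a unimodal density with mode $\theta$ and concentration function $Q$. Define

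$$e(s)=\frac{(2Q(s)-Q(2s))^2}{Q(s)}$$

and, for $t>1$,

$$r_t(Q)=\min\Big\{2^J:\ J\in\mathbb Z,\ \ \sum_{j=J}^{k}\big(t\,e(2^j)-1\big)\ge0\ \text{ for all }k\ge J\Big\}. \tag{4}$$

The minimum exists because $e(0+)=0$ and $e(+\infty)=1$. We set $r_t(Q)=+\infty$ for $t\le1$. Then $r_t(Q)$ is nonincreasing in $t$.

The quantity $n\,e(s)$ is the squared signal-to-noise ratio for comparing the most probable intervals of lengths $s$ and $2s$. In (4), each halving costs one unit, because the peak may lie in either half. A surplus at a fine scale can pay for deficits at coarser scales.

**Theorem 2.1.** *There is a universal constant $C_0$ such that, for all $Q$, all $(\theta,g)\in\mathcal G(Q)$, all $n\ge2$ and all $z\ge1$,*

$$\mathbb P\big(|\hat\theta-\theta|>8\,r_{n/(C_0z)}(Q)\big)\le e^{-z}.$$

If $g$ has a flat top, the statement holds for each of its modes, and $r_t(Q)$ does not tend to $0$.

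### 2.3. Lower bound and adaptation

**Theorem 2.2.** *For all $Q$, all $n\ge1$ and every estimator $\tilde\theta$, possibly depending on $Q$,*

$$\sup_{(\theta,g)\in\mathcal G(Q)}\mathbb P\big(|\tilde\theta-\theta|\ge2^{-13}\,r_{48n}(Q)\big)>\frac12 .$$

The two theorems immediately give the following comparison with the oracle.

**Corollary 2.1.** *Suppose that some estimator based on $m$ observations, possibly depending on $Q$, is within $\varepsilon$ of $\theta$ with probability at least $1/2$ throughout $\mathcal G(Q)$. Then, for $z\ge1$ and $n\ge48C_0zm$,*

$$\sup_{(\theta,g)\in\mathcal G(Q)}\mathbb P\big(|\hat\theta-\theta|>2^{16}\varepsilon\big)\le e^{-z}.$$

We have not optimized the constants. The benchmark involves no smoothness, since rearrangement does not preserve it. Faster rates are possible if $g$ is known to have additional derivatives (Eddy (1980)).

### 2.4. Examples

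**Proposition 2.1.** *Assume that, near $0$, $X$ has a density $f(x)\asymp|x|^\gamma$ with $\gamma>-1$. Then, as $t\to\infty$,*

$$r_t(Q)\asymp\begin{cases}t^{-1/(1+2\gamma)}&\text{if }\gamma>0,\\ t^{-1}\log t&\text{if }\gamma=0,\\ t^{-1/(1+\gamma)}&\text{if }\gamma<0.\end{cases}$$

*The first rate also holds if $g(\theta)-g(y)\asymp|y-\theta|^\gamma$ near $\theta$, with $\gamma>0$.*

Thus the same estimator has rate $n^{-1/5}$ at a Gaussian peak, $n^{-1/3}$ at a Laplace peak, and a rate faster than $1/n$ at a pole.

The sums in (4) matter for less regular shapes. Let $g=(1-\varepsilon s_0)\mathbf 1_{[0,1]}+\varepsilon\mathbf 1_{[0,s_0]}$, with $0<\varepsilon\le1/2$ and $s_0$ a small power of two. Then $e(s)=0$ for $s\le s_0/2$, and $e(s)\asymp\varepsilon^2s_0^2/s$ for $s_0\le s\le1/2$. Hence $r_n(Q)$ drops from order one to $s_0$ only when $n\varepsilon^2s_0$ reaches the order $\log(1/s_0)$. Because of such jumps, Corollary 2.1 is stated with a factor on the sample size.

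## 3. The logarithmic peak

In this section we use the following assumption.

**(H)** $X$ has a bounded density $f$, with $a:=f(0)>0$ and $f(x)-f(0)=O(|x|^\alpha)$ for some $\alpha\in(0,1]$.

With $b$ as in the introduction, set

$$\rho=b/a,\qquad I=a(\pi^2+\rho^2),\qquad \tau=\frac{\log n}{n}.$$

By (2), there is a constant $c_f$ such that, as $y\to0$,

$$g_0(y)=c_f+a\Big(\log\frac1{|y|}+\frac\rho2\,\mathrm{sign}(y)\Big)+O(|y|^\alpha). \tag{5}$$

### 3.1. Definition of the refined estimator

Let $\hat\theta_1$ be the estimator of Section 2 computed from the first $n_1=\lceil n^{3/4}\rceil$ observations. Let $\hat g(x)$ be the number of $i\le n_1$ such that $Y_i-\hat\theta_1$ lies between $x$ and $2x$, divided by $n_1|x|$. With $x_n=n^{-1/4}$, put

$$\hat\rho=(\log2)\,\frac{\hat g(x_n)-\hat g(-x_n)}{\hat g(x_n)-\hat g(2x_n)},$$

and $\hat\rho=0$ if the denominator vanishes. With $w=n^{-1/2}$, define

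$$\kappa(y)=\Big(\log\frac w{|y|}+\frac{\hat\rho}2\,\mathrm{sign}(y)\Big)_+,\qquad \ell(t)=\frac1{\log n}\sum_{i>n_1}\kappa(Y_i-t).$$

The estimator $\theta^\star$ is the projection on $[-n,n]$ of $\int te^{\ell(t)}dt\big/\int e^{\ell(t)}dt$, both integrals being over $|t-\hat\theta_1|\le n^{-2/3}$. It depends on neither $f$ nor $\alpha$.

### 3.2. Exact asymptotic risk

Let $\mathbb B$ be a two-sided standard Brownian motion, and put

$$\xi=\frac{\int_{\mathbb R}u\,e^{\mathbb B(u)-|u|/2}\,du}{\int_{\mathbb R}e^{\mathbb B(u)-|u|/2}\,du}. \tag{6}$$

**Theorem 3.1.** *Fix $f$ satisfying* **(H)**. *Then $(\theta^\star-\theta)/\tau$ converges in law to $\xi/I$, and*

$$\lim_{n\to\infty}\tau^{-2}\sup_{|\theta|\le1}\mathbb E(\theta^\star-\theta)^2=\lim_{n\to\infty}\tau^{-2}\inf_{\tilde\theta}\sup_{|\theta|\le1}\mathbb E(\tilde\theta-\theta)^2=\frac{16\,\zeta(3)}{I^2},$$

*where the infimum is over all estimators, including those which depend on $f$.*

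The proof follows the scheme of Ibragimov and Has'minskii (1981) for Bayes estimators, with $\ell$ in place of the unknown log-likelihood.

### 3.3. Density and survival function

Let $K$ be a $C^1$ kernel supported in $[-1,1]$, and $K_h=h^{-1}K(\cdot/h)$. Compute $\hat\theta$ from the first half of the sample, and put $Y_i'=Y_i-\hat\theta$ for the second half. The estimators $\hat f_h(x)$ and $\hat{\bar F}_h(x)$ of Brunel *et al.* (2016) are the respective averages of

$$Y_i'K_h'(Y_i'-x)+K_h(Y_i'-x)\qquad\text{and}\qquad\int K_h(u-x)\mathbf 1_{Y_i'\ge u}\,du+Y_i'K_h(Y_i'-x).$$

**Proposition 3.1.** *Assume* **(H)**. *Let $f$ be Hölder of order $\beta>0$ near $x_0\ne0$, let $K$ be of order at least $\beta+1$, and take $h=n^{-1/(2\beta+3)}$. Then*

$$\hat f_h(x_0)-f(x_0)=O_P\big(n^{-\beta/(2\beta+3)}\big),\qquad \hat{\bar F}_h(x_0)-\bar F(x_0)=O_P\big(n^{-(\beta+1)/(2\beta+3)}\big).$$

These are the rates which Brunel *et al.* (2016) prove to be minimax when $\theta$ is known.

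## 4. Proofs

We use the notation

$$Q_j=Q(2^j),\qquad m_j=2^{-j}Q_j,\qquad \delta_j=2-Q_{j+1}/Q_j,\qquad e_j=e(2^j)=Q_j\delta_j^2 .$$

As $Q$ is concave and nondecreasing, $0\le\delta_j\le1$ and $m_j/2\le m_{j+1}\le m_j$.

Taking the level sets of $g$, and interpolating where $g$ is flat, we obtain nested closed intervals $A(s)\ni\theta$ of length $s$ such that, almost everywhere, $g\ge g^*(s)$ on $A(s)$ and $g\le g^*(s)$ outside. Thus $\mathbb P(Y\in A(s))=Q(s)$. We write $A_j=A(2^j)$.

### 4.1. Two lemmas on the scores

**Lemma 4.1.** *Let $M$ be a cell not containing $\theta$, and let $W$ be its window on the side opposite to $\theta$. Then $\mathbb P(S(M,W)>x)\le2^{11}e^{-x/16}$ for all $x>0$.*

**Proof.** Let $s=|M|$ and $\lambda=\mathbb P(Y\in M)/s$. By unimodality, $g\le\lambda$ almost everywhere on $W$. If $\lambda=0$, the score is almost surely zero. Otherwise $S(M,W)\le T'+\sup_q(T_q-24q)$, where

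$$T'=\sup_{0\le\omega<1}\{N(M)\log(1-\omega)+n\lambda s\omega\},\qquad T_q=\sup_{\psi\in\mathcal H_q(W)}\Big\{\sum_i\log\psi(Y_i)-n\lambda\int(\psi-1)\Big\}.$$

Consider the largest value of $N(M)$ for which $T'>x$, if there is one, and an $\omega$ for which the expression in braces then exceeds $x$. The same $\omega$ works for all smaller values of $N(M)$. Since $\mathbb E(1-\omega)^{N(M)}\le e^{-n\lambda s\omega}$, Markov's inequality gives $\mathbb P(T'>x)\le e^{-x}$.

The variable $T_q$ does not decrease when points are added. A Poisson variable of mean $n$ is at least $n$ with probability at least $1/2$. So, at the cost of a factor $2$ in tail probabilities, we may replace the sample by a Poisson process of intensity $ng$. Since $\psi=1$ outside $W$, we may then replace it by a homogeneous Poisson process $\Pi$ on $\mathbb R$ of rate $n\lambda$. With $\varphi(v)=e^v-1-v$ and $\Pi^\circ=\Pi-n\lambda\,dy$, the expression to be maximized is

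$$\int\log\psi\,d\Pi^\circ-n\lambda\int\varphi(\log\psi). \tag{7}$$

Let $\varepsilon=2^{-q}|W|/3$, and take a grid of mesh $\varepsilon$ in $W$. It has at most $2^{q+2}$ points. Every $\psi\in\mathcal H_q(W)$ is maximal on $[y_0-\varepsilon,y_0+\varepsilon]$ for some grid point $y_0$. Fix $y_0$ and consider these $\psi$.

On the right of $y_0$, define $R_0=y_0+(0,\varepsilon]$ and $R_j=y_0+(2^{j-1}\varepsilon,2^j\varepsilon]$ for $1\le j\le q+2$. Let $\mu_j=n\lambda|R_j|$ and $v_j=\sup_{R_j}\log\psi$. Let $Z_j\geq0$ be the supremum of $\Pi^\circ$ over the initial segments of $R_j$.

As $\psi$ is nonincreasing on this side, integration over its level sets gives $\int_{R_j}\log\psi\,d\Pi^\circ\le v_jZ_j$. Moreover $\log\psi=v_0$ on $R_0$, while for $j\geq1$ we have $\log\psi\ge v_j$ on $R_{j-1}$ and $|R_{j-1}|\ge|R_j|/2$. Therefore

$$n\lambda\int_{y_0}^\infty\varphi(\log\psi)\ge\frac14\sum_j\mu_j\varphi(v_j).$$

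Since $\varphi(4v)\ge16\varphi(v)$ for $v\ge0$, the right side of $y_0$ contributes to (7) at most

$$4\sum_j\ \sup_{v\ge0}\{vZ_j-\mu_j\varphi(v)\}.$$

These suprema are independent. By Doob's inequality, each exceeds $x$ with probability at most $e^{-x}$. The left side is treated in the same way and is independent of the right side.

For fixed $y_0$, the supremum of (7) is thus stochastically dominated by four times a sum of $2q+6$ independent standard exponential variables. It exceeds $x$ with probability at most $2^{2q+6}e^{-x/8}$. Hence $\mathbb P(T_q>x)\le2^{3q+9}e^{-x/8}$, and

$$\mathbb P\Big(\sup_q(T_q-24q)>x\Big)\le2^9e^{-x/8}\sum_{q\ge0}(2/e)^{3q}\le2^{10}e^{-x/8}.$$

Combining this with the bound on $T'$, both at level $x/2$, proves the lemma. □

Call a cell $M$ *critical* if $|M|\le\mathrm{dist}(\theta,M)\le5|M|$.

**Lemma 4.2.** *For $J\in\mathbb Z$, the event $\Omega_J=\{N(A_j)\ge5nQ_j/6\text{ for all }j\ge J\}$ has probability at least $1-e^{-nQ_J/72}$. Let $M$ be a critical cell of length $2^l$ with $l>J$, let $W$ be its window on the side of $\theta$, and put $E=n\sum_{j=J}^{l-1}e_j$. Then, for a universal $c>0$,*

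$$\mathbb P\big(\Omega_J\cap\{S(M,W)<cE-24(l-J+3)\}\big)\le e^{-cE}.$$

**Proof.** As $j$ decreases, $N(A_j)/Q_j$ is a martingale. Applying Doob's inequality to $\exp(-vN(A_j)/Q_j)$, and then the Chernoff bound for $N(A_J)$, gives the first claim.

Below, sums run over $J\le j<l$. Put

$$d_j=\log\frac{m_j}{m_{j+1}},\qquad D_j=\log\frac{m_j}{m_l}=\sum_{i=j}^{l-1}d_i,\qquad\Gamma=\sum_jQ_jd_j\min(1,D_j).$$

Since $\delta_j/2\le d_j\le\log2$, we have

$$n\Gamma\ge n\sum_jQ_jd_j^2\ge E/4 . \tag{8}$$

Let $\eta=1/36$ and define $\psi$ by $\log\psi=\eta\sum_jd_j\mathbf 1_{A_j}$. These intervals $A_j$ lie in $W$ and do not meet $M$. For $\omega=\omega(\psi)$, the bound $D_j\le(l-j)\log2$ gives

$$\omega=\sum_j2^{j-l}\big(e^{\eta D_j}-e^{\eta D_{j+1}}\big)\le\eta\sum_j2^{j-l}d_je^{\eta D_j}\le\eta\sum_j2^{3(j-l)/4}d_j\le1.1\,\eta . \tag{9}$$

So $\psi\in\mathcal H_{l-J+3}(W)$ and $\log(1-\omega)\ge-\omega-\omega^2$. Consequently

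$$S(M,W)+24(l-J+3)\ \ge\ \Sigma:=\eta\sum_jd_jN(A_j)-(\omega+\omega^2)N(M).$$

Note that $2^{j-l}Q_l=Q_je^{-D_j}$. From (9), using the Cauchy–Schwarz inequality for the second bound,

$$\omega Q_l\le\eta\sum_jQ_jd_je^{-D_j/2},\qquad \omega^2Q_l\le3\eta^2\sum_j2^{j-l}Q_l\,d_j^2\le3\eta^2\Gamma .$$

As $\mathbb P(Y\in M)\le Q_l$ and $1-e^{-D/2}\ge\min(1,D)/3$, we obtain

$$\mathbb E\Sigma\ge n\eta\Gamma(1/3-3\eta)=n\eta\Gamma/4 .$$

On $\Omega_J$, the terms of $\Sigma$ with $D_j>1$ fall below their total expectation by at most $n\eta\Gamma/6$. The rest of $\Sigma$ equals $\sum_i\chi(Y_i)$, where

$$\chi=\eta\sum_{j:\,D_j\le1}d_j\mathbf 1_{A_j}-(\omega+\omega^2)\mathbf 1_M .$$

We have $|\chi|\le2\eta$. Because the $A_j$ are nested,

$$\mathbb E\chi^2(Y)\le2\eta^2\sum_{j:\,D_j\le1}Q_jd_jD_j+2\omega^2Q_l\le8\eta^2\Gamma .$$

By Bernstein's inequality, $\sum_i\chi(Y_i)$ falls below its expectation by more than $n\eta\Gamma/24$ with probability at most $e^{-c'n\Gamma}$, for a universal $c'>0$. On $\Omega_J$ and outside this event, $\Sigma\ge n\eta\Gamma/24$. We conclude by (8). □

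### 4.2. Proof of Theorem 2.1

We may assume $n>C_0z$. Write $r_{n/(C_0z)}(Q)=2^J$, so that

$$n\sum_{j=J}^{J+p-1}e_j\ge C_0zp\qquad\text{for all }p\ge1. \tag{10}$$

In particular, $nQ_J\ge ne_J\ge C_0z$.

The initial interval contains $[\min Y_i-R,\max Y_i+R]$, a confidence interval of the type used by Lanke (1974). If it misses $\theta$, all the $Y_i-\theta$ have the same sign and $\min|Y_i-\theta|>\max|Y_i-\theta|/2$. Given the common sign and the maximum, the other $n-1$ distances are independent with a nonincreasing density. This event therefore has probability at most $2^{1-n}$.

Let $M$ be a critical cell of length $2^{J+p}$, with $p\ge1$. For $C_0$ large enough, $cC_0zp-24(p+3)>cC_0zp/2$. By (10) and the two lemmas, the probability that $\Omega_J$ holds and $M$ points away from $\theta$ is at most

$$e^{-cC_0zp}+2^{11}e^{-cC_0zp/32}.$$

There are at most ten critical cells of each length. For a sufficiently large universal $C_0$,

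$$2^{1-n}+e^{-C_0z/72}+10\sum_{p\ge1}\big(e^{-cC_0zp}+2^{11}e^{-cC_0zp/32}\big)\le e^{-z}.$$

So, with probability at least $1-e^{-z}$, the initial interval contains $\theta$ and every critical cell of length greater than $2^J$ points towards $\theta$.

Whenever a deletion occurs in Step 2, there are between five and eight cells. If $\theta$ lies in the first or the last of them, the third is critical. On the above event, $\theta$ is therefore retained as long as the cell length exceeds $2^J$. At the first stage with cell length at most $2^J$, the current interval contains both $\theta$ and $\hat\theta$, and has length at most $8\cdot2^J$. □

### 4.3. Proof of Theorem 2.2

We hide the peak along a random branch of a binary tree and use a truncated second moment. Related arguments for Gaussian detection on trees appear in Arias-Castro *et al.* (2008).

Write $r_{48n}(Q)=2^{k+1}$. We first claim that

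$$48n\sum_{j=i}^ke_j<k-i+1\qquad\text{for all }i\le k. \tag{11}$$

Otherwise, take the largest $i$ violating (11). Then all partial sums of $48ne_j-1$ starting at $i$ are nonnegative, which contradicts the minimality in (4).

**The family.** For a non-dyadic $x\in[0,2^k]$ and $j\le k$, let $A_j^x$ be the cell of length $2^j$ containing $x$. Define $g_x=0$ on $(-\infty,0)$ and $g_x=g^*$ on $(2^k,\infty)$. On $A_j^x\setminus A_{j-1}^x$, let $g_x$ be a translated copy of $g^*$ restricted to $(2^{j-1},2^j)$, reflected if this set lies to the left of $x$. Then $(x,g_x)\in\mathcal G(Q)$. Write $\mathbb P_x$ for the law of the corresponding sample.

Let $g_x^{(j)}$ equal $m_j$ on $A_j^x$ and $g_x$ elsewhere. The density $g_x^{(k)}$ does not depend on $x$. Let $\mathbb P_*$ be the law of a sample from it, and put $L_x=d\mathbb P_x/d\mathbb P_*$. Define

$$\mathcal E_x=\{N(A_j^x)\le4nQ_j\text{ for all }j\le k\}.$$

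Under $\mathbb P_x$, the sequence $N(A_j^x)/(nQ_j)$ is a nonnegative martingale of mean one as $j$ decreases. Hence $\mathbb P_x(\mathcal E_x^c)\le1/4$.

**Second moment.** Suppose that the smallest cell containing both $x$ and $x'$ has length $2^i$. Put $\tilde g_i=g_{x'}$, and $\tilde g_j=g_x^{(j-1)}$ for $i<j\le k$. Then

$$L_{x'}=\prod_{j=i}^kP_j,\qquad P_j=\prod_{Y_l\in A_j^x}\frac{\tilde g_j(Y_l)}{m_j}.$$

On $A_j^x$, both $g_x$ and $\tilde g_j$ have average $m_j$. Both are at least

$$\lambda_j:=2^{-j}(Q_{j+1}-Q_j)=m_j(1-\delta_j),$$

and at each point one of them is at most $m_{j-1}$. Also $m_{j-1}-\lambda_j\le2(m_j-\lambda_j)$. So the average of $(g_x-\lambda_j)(\tilde g_j-\lambda_j)$ over $A_j^x$ is at most $4(m_j-\lambda_j)^2$. Expanding the product gives

$$\int_{A_j^x}\frac{\tilde g_j}{m_j}\,\frac{g_x}{Q_j}\le1+3\delta_j^2 .$$

Let $\mathcal F_j$ be generated by the indices and values of the observations outside $A_j^x$. We have shown that

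$$\mathbb E_x(P_j\mid\mathcal F_j)\le\exp\big(3\delta_j^2N(A_j^x)\big).$$

On the $\mathcal F_j$-measurable event $\{N(A_j^x)\le4nQ_j\}$, the right side is at most $e^{12ne_j}$. For $j>i$, the factor $P_j$ is $\mathcal F_{j-1}$-measurable. Conditioning successively on $\mathcal F_i,\dots,\mathcal F_k$ and using (11), we get

$$\mathbb E_*\big(L_x\mathbf 1_{\mathcal E_x}L_{x'}\mathbf 1_{\mathcal E_{x'}}\big)\le\mathbb E_x(L_{x'}\mathbf 1_{\mathcal E_x})\le e^{(k-i+1)/4}. \tag{12}$$

**Conclusion.** Split $[0,2^k]$ into $2^{11}$ equal cells $B$, and put $Z_B=2^{-k}\int_BL_x\mathbf 1_{\mathcal E_x}dx$. For independent uniform $x,x'$, we have $k-i=p$ with probability $2^{-p-1}$. By (12),

$$\sum_B\mathbb E_*Z_B^2\le\sum_{p\ge11}\big(e^{1/4}/2\big)^{p+1}<\frac1{64}.$$

An open interval of radius $2^{k-12}$ meets at most two of the cells $B$. Therefore

$$2^{-k}\int_0^{2^k}\mathbb P_x\big(|\tilde\theta-x|<2^{k-12}\big)\,dx\le\frac14+2\,\mathbb E_*\max_BZ_B<\frac12 .$$

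Since $2^{k-12}=2^{-13}r_{48n}(Q)$, the theorem follows. □

### 4.4. Proof of Proposition 2.1

Put $H(s)=Q(s)-sg^*(s)$. Concavity gives $H(s)\le2Q(s)-Q(2s)\le H(2s)$.

Suppose that $f(x)\asymp|x|^\gamma$. Then $g$ is continuous near $\theta$, except possibly at $\theta$. For small $s$, it thus equals $g^*(s)$ at each endpoint of $A(s)$ other than $\theta$. By (2),

$$H(s)=\mathbb P(\theta+X\in A(s))\asymp s^{1+\gamma}.$$

Moreover $Q(s)\asymp\mathbb P(|Y-\theta|\le s)=\mathbb E\min(1,s/|X|)$. This has order $s$, $s\log(1/s)$ or $s^{1+\gamma}$, according as $\gamma>0$, $\gamma=0$ or $\gamma<0$. The corresponding orders of $e(s)$ are $s^{1+2\gamma}$, $s/\log(1/s)$ and $s^{1+\gamma}$.

Under the last assumption of the proposition, $g^*(0+)-g^*(s)\asymp s^\gamma$. Then $Q(s)\asymp s$ and $H(s)=\int_0^s(g^*(x)-g^*(s))dx\asymp s^{1+\gamma}$, so again $e(s)\asymp s^{1+2\gamma}$.

In every case $e$ is bounded below away from $s=0$, because $2Q(s)-Q(2s)$ is nondecreasing. Finally, the condition in (4) requires $te_J\ge1$, and it holds if $te_j\ge1$ for all $j\ge J$. This gives the stated orders. □

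### 4.5. Proof of Theorem 3.1

Constants may now depend on $f$. We write $L=\log n$.

**4.5.1. The preliminary estimators.** Apply Theorem 2.1 with $z=5L$, and Proposition 2.1. With probability at least $1-n^{-5}$, we have $|\hat\theta_1-\theta|\le CL^2n^{-3/4}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the first subsample estimates all interval probabilities within $CL^{1/2}n^{-3/8}$, with probability at least $1-n^{-5}$. On these events, (5) yields, for some $c>0$ and $x\in\{x_n,2x_n,-x_n\}$,

$$\hat g(x)=c_f-a\int_1^2\log s\,ds+a\Big(\log\frac1{|x|}+\frac\rho2\,\mathrm{sign}(x)\Big)+O(n^{-c}).$$

Hence, for large $n$ and with probability at least $1-2n^{-5}$,

$$|\hat\theta_1-\theta|\le n^{-2/3}/2,\qquad|\hat\rho-\rho|\le Cn^{-c}. \tag{13}$$

The complementary event contributes $O(n^{-3})=o(\tau^2)$ to the risk. From now on we condition on a first subsample satisfying (13). All estimates below are uniform in this subsample and in $\theta$.

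**4.5.2. The local process.** Put $\Lambda(u)=\ell(\theta+u\tau)-\ell(\theta)$ and $\Lambda^\circ=\Lambda-\mathbb E\Lambda$.

**Lemma 4.3.** *Uniformly for $|u|,|v|\le2n^{-2/3}/\tau$ and $|p|\le2$,*

$$\mathbb E\Lambda(u)=-I|u|/2+o(1+|u|), \tag{14}$$

$$\log\mathbb E\,e^{p(\Lambda^\circ(u)-\Lambda^\circ(v))}\le Cp^2\big(|u-v|+L^{-2}\big). \tag{15}$$

*Moreover, the finite-dimensional laws of $\Lambda^\circ$ converge to those of $\sqrt I\,\mathbb B$.*

**Proof.** Let $\Delta_t=\kappa(\cdot-t)-\kappa$ for $t\neq0$. Since the positive part is 1-Lipschitz,

$$|\Delta_t(tx)|\le\Psi(x):=\Big|\log\Big|\frac x{x-1}\Big|\Big|+(|\rho|+1)\mathbf 1_{(0,1)}(x).$$

For fixed $x$ and $|t|/w$ small enough,

$$\Delta_t(tx)=\log\Big|\frac x{x-1}\Big|-\hat\rho\,\mathrm{sign}(t)\,\mathbf 1_{(0,1)}(x).$$

This logarithm has integral zero over $(0,1)$. Its square has integral $\pi^2$ over $\mathbb R$, because it is $\pi$ times the Hilbert transform of $\mathbf 1_{(0,1)}$. By dominated convergence, and since $\Psi(x)=O(1/|x|)$ at infinity, we have uniformly for $|t|\le4n^{-2/3}$

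$$\|\Delta_t\|_2^2=|t|\big(\pi^2+\rho^2+o(1)\big),\qquad\|\Delta_t\|_1\le C|t|\log\frac w{|t|}\le CL(\tau+|t|). \tag{16}$$

Let $\kappa^-$ be the negative part of the function whose positive part defines $\kappa$. By (5) and (13), on the support of $\Delta_t$,

$$g_0=\text{constant}+a(\kappa-\kappa^-)+O(n^{-c}).$$

We have $\int\Delta_t=0$ and $\int\Delta_t\kappa=-\|\Delta_t\|_2^2/2$. The product $\Delta_t\kappa^-$ vanishes except within $|t|$ of the endpoints of the support of $\kappa$, where it is $O(t^2/w^2)$. Thus

$$\int\Delta_t\,g_0=-I|t|/2+o(\tau+|t|).$$

Taking $t=u\tau$ and multiplying by $(n-n_1)/L$ gives (14).

Now let $t=(u-v)\tau$ and $\Delta=\Delta_t(\cdot-v\tau)$. For $L\ge8$, the left side of (15) is at most

$$\frac{np^2}{2L^2}\int\Delta^2e^{|\Delta|/4}g_0 .$$

Both $\Psi^2e^{\Psi/4}$ and its square are integrable, and

$$g_0(y)\le C\big(L+\log_+(\tau/|y|)\big). \tag{17}$$

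By the Cauchy–Schwarz inequality, the integral is at most $C(L|t|+\sqrt{\tau|t|})$. This proves (15).

For fixed $u,v$, substitute $y=\tau x$ and note that $g_0(\tau x)/L\to a$. By (16), (17) and dominated convergence, $\mathrm{Var}(\Lambda(u)-\Lambda(v))\to I|u-v|$. Likewise $nL^{-3}\int|\Delta|^3g_0=O(1/L)$. As $\Lambda(0)=0$, Lyapunov's theorem gives the last claim. □

**4.5.3. Upper bound.** The normalized error $(\theta^\star-\theta)/\tau$ is the mean of a probability measure $\pi_n$, with density proportional to $e^\Lambda$ on an interval $\mathcal U_n$. By (13), $\mathcal U_n$ contains $\{|u|\le n^{-2/3}/(2\tau)\}$ and is contained in $\{|u|\le3n^{-2/3}/(2\tau)\}$.

For $k\in\mathbb Z$, let $G_k=\int_{[k,k+1]\cap\mathcal U_n}e^\Lambda$. If $G_k\neq0$, then (14) gives, for large $n$,

$$G_k\le Ce^{-I|k|/4}\,e^{\Lambda^\circ(k)}\int_k^{k+1}e^{\Lambda^\circ(u)-\Lambda^\circ(k)}du .$$

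Fix a sufficiently small $p\in(0,1/4)$. By (15) and the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb EG_k^{2p}\le Ce^{-pI|k|/2+Cp^2|k|}\le Ce^{-c|k|},\qquad\mathbb EG_0^{-2p}\le\int_0^1\mathbb Ee^{-2p\Lambda(u)}du\le C.$$

It follows that

$$\mathbb E\,\pi_n([k,k+1])\le\mathbb E(G_k/G_0)^p\le Ce^{-c|k|/2}. \tag{18}$$

On a fixed compact interval, (14) and (15) give $\mathbb E|e^{\Lambda(u)}-e^{\Lambda(v)}|\le C|u-v|^{1/2}+o(1)$. So the integrals of $e^{\Lambda(u)}$ and $ue^{\Lambda(u)}$ over this interval are approximated in $\mathbb L^1$ by Riemann sums. By Lemma 4.3, they converge jointly in law to the corresponding integrals for

$$Z(u)=\exp\big(\sqrt I\,\mathbb B(u)-I|u|/2\big).$$

Inequality (18) makes the tails negligible. The mean of $\pi_n$ therefore converges in law to $\int uZ/\int Z$, which has the law of $\xi/I$ by Brownian scaling. Inequality (18) also bounds the fourth moment of this mean. Its second moment thus tends to $\mathbb E\xi^2/I^2=16\zeta(3)/I^2$.

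**4.5.4. Lower bound.** Define $\kappa$ with $\hat\rho=\rho$, and $\Lambda$ with all $n$ observations. Lemma 4.3 is unchanged. Fix $u\ne0$ and let $t=u\tau$. We claim that

$$n\int\Big(\sqrt{g_0(y-t)}-\sqrt{g_0(y)}-\frac{\Delta_t(y)}{2L}\sqrt{g_0(y)}\Big)^2dy\longrightarrow0. \tag{19}$$

Choose $C_1$ such that $\Delta_t$ vanishes outside $|y|\le C_1w$. On this interval, $g_0\ge cL$, and $|g_0(y-t)-g_0(y)|\le C\Psi(y/t)$ by (2), (5) and the boundedness of $f$. Substitute $y=\tau x$, so that $n\,dy=L\,dx$. By (5), $\sqrt L$ times the expression in parentheses tends to zero for almost every $x$. Its square is bounded by $C\Psi^2(x/u)(1+\log_+(1/|x|))$. So this part of (19) tends to zero.

For $|y|>C_1w$, we have $|g_0(y-t)-g_0(y)|\le C|t|/w$. The difference of square roots is thus at most $C\sqrt{|t|/w}$ in absolute value. By monotonicity, its absolute integral is at most $C|t|\sqrt L$. This part of (19) is $O(L^2n^{-1/4})$, and the claim follows.

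Let $Z_n(u)$ be the likelihood ratio of $\theta+u\tau$ to $\theta$. Under $\theta$, write it as $\prod_i(1+V_i)^2$, where $1+V_i$ is the square root of the ratio for the $i$-th observation. From (19) and the moment bounds in the proof of Lemma 4.3,

$$\max_i|V_i|\xrightarrow{P}0,\qquad\sum_iV_i^2\xrightarrow{P}\frac{I|u|}4,\qquad2\sum_i(V_i-\mathbb EV_i)=\Lambda^\circ(u)+o_P(1).$$

In addition,

$$2n\,\mathbb EV_1=-n\int\big(\sqrt{g_0(y-t)}-\sqrt{g_0(y)}\big)^2dy\longrightarrow-\frac{I|u|}4 .$$

Expanding the logarithm gives $\log Z_n(u)=\Lambda^\circ(u)-I|u|/2+o_P(1)$. Hence the finite-dimensional laws of $Z_n$, which do not depend on $\theta$, converge to those of $Z$.

For an integer $T\geq1$, put the uniform prior on $\tau\mathcal T$, where $\mathcal T=T^{-1}\mathbb Z\cap[-T,T]$. Under $\theta=\tau u_0$, the normalized error of the posterior mean is

$$\frac{\sum_{u\in\mathcal T-u_0}uZ_n(u)}{\sum_{u\in\mathcal T-u_0}Z_n(u)}. \tag{20}$$

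This is a bounded continuous function of finitely many likelihood ratios. As $n\to\infty$, the normalized Bayes risk therefore tends to the average over $u_0\in\mathcal T$ of the second moment of (20) with $Z$ in place of $Z_n$.

Almost surely, $Z$ is continuous and decays exponentially. As $T\to\infty$, the ratio with $Z$ thus tends almost surely to $\int uZ/\int Z$, uniformly over $|u_0|\le T-\sqrt T$. These $u_0$ form a proportion of $\mathcal T$ which tends to one. By Fatou's lemma, the lower limit of the normalized minimax risk is at least $\mathbb E\xi^2/I^2$. Together with the upper bound, this proves the theorem. □

### 4.6. Proof of Proposition 3.1

Let $\varepsilon=\hat\theta-\theta$. By Theorem 2.1 and Proposition 2.1, $\varepsilon=O_P(\log n/n)$. Given the first half of the sample, the $Y_i'$ are *i.i.d.* with density $g_0(\cdot+\varepsilon)$. For small $\varepsilon$, this density is bounded near $x_0$. The conditional variances of the two estimators are then $O(1/(nh^3))$ and $O(1/(nh))$.

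Since $g_0'(y)=-f(y)/y$, integration by parts shows that $\hat f_h(x_0)$ has conditional mean

$$\int K_h(y-x_0)\frac y{y+\varepsilon}f(y+\varepsilon)\,dy=f(x_0)+O\big(h^\beta+|\varepsilon|^{\min(\beta,1)}\big).$$

By (2), $\hat{\bar F}_h(x_0)$ has conditional mean

$$\int K_h(y-x_0)\big[\bar F(y+\varepsilon)-\varepsilon g_0(y+\varepsilon)\big]dy=\bar F(x_0)+O\big(h^{\beta+1}+|\varepsilon|\big).$$

For $h=n^{-1/(2\beta+3)}$, the terms in $\varepsilon$ are negligible, and the stated rates follow. □

## 5. Appendix

**Doob's inequality.** If $(M_t)_{t\le T}$ is a nonnegative submartingale, right-continuous when time is continuous, then $\mathbb P(\sup_tM_t\ge x)\le\mathbb EM_T/x$ for $x>0$.

**Bernstein's inequality.** For independent centered variables $\chi_i$ with $|\chi_i|\le B$ and total variance at most $v$, and for $x>0$,

$$\mathbb P\Big(\sum_i\chi_i\le-x\Big)\le\exp\Big(-\frac{x^2}{2v+2Bx/3}\Big).$$

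**The Dvoretzky–Kiefer–Wolfowitz inequality** (Massart (1990)). The empirical distribution function $G_n$ of an $n$-sample from $G$ satisfies $\mathbb P(\|G_n-G\|_\infty>x)\le2e^{-2nx^2}$ for $x>0$.

**The Rubin–Song formula** (Rubin and Song (1995)). The variable $\xi$ defined in (6) satisfies $\mathbb E\xi^2=16\,\zeta(3)$, where $\zeta$ is the Riemann zeta function.
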